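# Separating Dynamics-Aligned Co-Sampling from Fixed Conditioning via One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dynamics-Aligned Flow Matching Policy (DAP) runs a policy flow and a dynamics flow together and conditions each on the other's extrapolated endpoint. With unrestricted models this loop cannot imitate better than behavior cloning, which already reproduces the demonstrations. We show that under a polynomial compute budget it can.

Assuming one-way functions exist, we construct a task on which DAP succeeds with probability $1-o(1)$, using polynomial-size conditional flows that are accurate where they are queried. On the same data, behavior cloning, video-conditioned policies and synchronous video-action flows succeed with probability $o(1)$, even after exponentially many rounds of exact post-hoc refinement. The lower bound covers polynomial-size unconditional flows that have bounded velocity, fit about as well as a simple reference field, and are sampled finely with injected noise or a logarithmic Lipschitz constant.

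We then replace pointwise accuracy by training loss. For every efficiently samplable mean-zero binary expert, adding auxiliary coordinates and a small fraction of designed demonstrations makes DAP reproduce the expert for *every* pair of networks with small enough inverse-polynomial excess loss. This result needs rounded conditioning inputs and injected noise, and the separation persists.

## 1 Introduction

Generative robot policies increasingly predict future observations as well as actions. It is unclear what this adds. An exact behavior cloning (BC) model already samples the demonstrated action distribution, and an exact video model followed by an exact future-conditioned policy samples the same distribution [2]. Any gain in imitation must come from limited resources.

Lee et al. [1] propose that the gain lies in *co-sampling*. In DAP, an action-conditioned dynamics model and a future-conditioned policy exchange endpoint estimates at every flow step. In fixed conditioning (FC), the future is produced once and then frozen. Their analysis favors DAP, but it compares two upper bounds and takes the error of the frozen future as given. It also assumes deterministic conditionals and a contraction toward one expert pair. It leaves open whether a well-trained video model, or enough post-hoc refinement, can always match DAP.

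We prove that they cannot, assuming one-way functions exist. An unconditional flow chooses its sample while seeing only noisy inputs, and noise can hide the expert's structure from every efficient network. The estimates that DAP exchanges are not noised. The loop can therefore choose a plan and work out its consequences while both flow samples are still almost pure noise. Refinement with finished samples does not achieve this, because the two models agree on a wrong sample and preserve it.

The paper makes three contributions.

- **Convergence on a multimodal expert.** On a task with $2^n$ modes and additive-noise dynamics, DAP returns a uniformly chosen expert action and its future, with error $O(\log K/K)$ in $K$ steps. As in [1], the models must be accurate where they are queried. We specify how they read estimates outside the data's support.
- **Convergence from training loss alone.** With designed auxiliary data, rounded conditioning and injected noise, small flow matching loss forces DAP to reproduce any efficiently samplable mean-zero binary expert. The two flows agree on a random seed that is independent of each flow's own noise, which keeps both networks on their training distribution.
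- **A lower bound for the alternatives.** Assuming one-way functions, both tasks defeat BC, FC and exponentially long exact refinement. This holds for every polynomial-size first stage that is bounded, adequately trained, and finely and stably sampled.

## 2 Related Work

**Future Prediction in Imitation Learning.** Yu [2] shows that predicting a future and then decoding an action reproduces the behavior policy, and notes that compute constraints might change the comparison. Alternating draws from learned conditionals is the pseudo-Gibbs sampler [3]. To our knowledge, no earlier result proves a computational separation between co-sampling and these schemes.

**Computational Limits of Diffusion Sampling.** Ghio et al. [4] argue that diffusion can fail on distributions that other samplers handle. Montanari and Vu [5] prove such failures for near-optimal efficient denoisers under an information–computation conjecture. Song [6] gives cryptographic hardness for score estimation. Our Proposition A.7 is a version of this known phenomenon, proved here in the form we need. The new step is that DAP escapes it while refinement with the same two models does not.

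**Feedback and Intermediate Supervision.** Zhang et al. [7] show that constant-depth flows with self-conditioning can simulate Turing machines. Their networks are designed for the simulation, and their separation concerns depth. Our networks are flows of the data's conditionals, and our baselines may have any polynomial size. Our auxiliary demonstrations play a role similar to chain-of-thought supervision [8]. Combining two parties' bits by exclusive-or is the classical coin-flipping idea [9].

## 3 Method

### 3.1 Preliminaries

**Problem Formulation.** We fix the current observation and omit it. A demonstration is a pair $(a,o)\sim P$ of an action chunk and a future observation. The policy is the conditional law $\pi(a\mid o)$, and the dynamics model is $f(o\mid a)$.

**Flow Matching Formulation.** Let $h=1/K$ and $\tau_k=kh$. For data $w$ and standard Gaussian noise $\xi$, put $W=\tau_kw+(1-\tau_k)\xi$. A velocity field $v$ has loss and extrapolated endpoint
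$$\mathcal L_k(v)=\mathbb E\|v_k(W)-(w-\xi)\|^2,\qquad D_k(W)=W+(1-\tau_k)v_k(W).$$
The *exact* field minimizes the loss, and its endpoint is $\mathbb E[w\mid W]$. Conditional flows are defined in the same way.

We use the DDIM family of samplers [10]. For $\eta\in[0,1]$ and $\gamma=\sqrt{1-\eta h}$,
$$W_{k+1}=\tau_{k+1}D_k+(1-\tau_{k+1})\Big(\gamma\,\frac{W_k-\tau_kD_k}{1-\tau_k}+\sqrt{\eta h}\,\xi_k\Big),\tag{1}$$
where $W_0,\xi_0,\xi_1,\dots$ are independent standard Gaussians. For $\eta=0$ this is the Euler step.

**Dynamics-Aligned Sampling.** DAP advances an action flow $A_k$ and a future flow $O_k$ by (1), with independent noises and with endpoints
$$\hat a_{k+1}=D^\pi_k(A_k\mid\hat o_k),\qquad \hat o_{k+1}=D^f_k(O_k\mid\hat a_k).\tag{2}$$
The initial estimates are the unconditional endpoints at $\tau=0$, whose exact values are $\mathbb Ea$ and $\mathbb Eo$. The output is $(\hat a_K,\hat o_K)$. For $\eta=0$ this is Algorithm 1 of [1].

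Throughout, $\theta\in[2^{-n},1/10]$ is the fraction of non-expert demonstrations.

### 3.2 A Task with Plans and Commands

Let $F:\{\pm1\}^n\to\{\pm1\}^m$ have mean zero on uniform inputs, with $m\ge n$. An action $a=(x,u)$ consists of a uniform *plan* $x$ and *commands* $u$. With probability $1-\theta$ the commands are the expert's, $u=F(x)$. Otherwise they are uniform. The future shows the plan exactly and the commands with noise:
$$o=(z,y)=(x,\ u+\xi/2).$$
Call this law $P_F$. The dynamics formula applies to all real actions. If $Y$ is the command block of the future flow, the exact dynamics endpoint is
$$\big(x,\ u+g_k(Y-\tau_ku)\big),\qquad g_k=\frac{\tau_k}{4S_k},\qquad S_k=\frac{\tau_k^2}4+(1-\tau_k)^2\ge\frac15.\tag{3}$$

For an action flow state $(X,U)$, define
$$\lambda=4y+\frac{\tau_kU}{(1-\tau_k)^2},\qquad Q=\frac{\theta}{1-\theta}\prod_{i=1}^m\frac{1+e^{-2\lambda_iF_i(x)}}2 .$$
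By Bayes' rule, $Q$ is the posterior odds of a random action against an expert action. The exact policy endpoint is
$$\Big(x,\ \frac{F(x)+Q\tanh\lambda}{1+Q}\Big).\tag{4}$$

The data determine the policy only for $z\in\{\pm1\}^n$. We extend it as follows.

- If $\|z\|_\infty>h^2$, it reads the plan as $x=\operatorname{sgn}z$, with $\operatorname{sgn}0=1$.
- Otherwise we call $z$ *blank*. The policy then treats the action as random, with unknown plan. Its endpoint is $(\tanh(\tau_kX/(1-\tau_k)^2),\tanh\lambda)$, which does not involve $F$.

Every endpoint costs at most one evaluation of $F$ and $O(m)$ further operations.

### 3.3 Auxiliary Demonstrations for an Arbitrary Expert

Let the expert's action be $\Gamma(s)$, where $s\in\{0,1\}^n$ is uniform and $\Gamma(s)\in\{\pm1\}^d$ has mean zero, with $d\ge n$. Any binary generator can be given mean zero by multiplying its output by a random sign and appending that sign.

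Actions and futures are now integer vectors with five blocks: a stage, an amplifier, a seed, a payload and a trace. Their lengths are $1,n,n,d,n+2$. There are three kinds of vector.

- A *terminal* is $T(p)=(0,0,0,p;0)$ with $p\in\{\pm1\}^d$.
- A *hub* is $H_j(s)=(j,0,s,0;0)$. Here $s=0$ for $j=0,1$, and $s\in\{0,1\}^n$ for $j=2,3$.
- A *leaf* of $H_j(s)$ is drawn using a uniform sign $\chi$ and a uniform $e\in\{0,1\}^n$. Its trace is $\chi\cdot(1,j,s)$. With $R=n^2$, its other blocks are
$$\begin{cases}(1,0,0,0)&j=0,\\ (j+1,\ R(2e-1),\ s\oplus e,\ 0)&j=1,2,\\ (0,0,0,\Gamma(s))&j=3.\end{cases}$$

The data law $P^{\rm aux}_\Gamma$ has three parts.

- With probability $1-\theta$, $a=o=T(\Gamma(s))$ for uniform $s$.
- With probability $\theta/2$, $a=o=T(p)$ for uniform $p$.
- With probability $\theta/2$, draw $j$ uniformly and then $s$ uniformly in its range. The pair consists of $H_j(s)$ and a leaf drawn from it, in random order.

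The two conditionals coincide. A hub gives a random leaf, a leaf gives its hub, and a terminal is copied. On other inputs, the conditional rounds to the nearest integer vector and copies the result unless it is a hub or a leaf. The posterior of a leaf factors over $\chi,e_1,\dots,e_n$, so the exact flows are efficient whenever $\Gamma$ is.

## 4 Results

**Baselines.** A *sequential pipeline* first samples $a$, $o$ or the pair $(a,o)$ with one unconditional flow. Starting from one sampled variable, it then makes up to $2^n$ alternating draws from the exact conditionals $\pi$ and $f$ defined above. This includes BC, synchronous video-action flows, and the video and post-hoc baselines of [1].

For the separation we use a pseudorandom $F$. In Section 3.3 we use the same expert, $\Gamma(s)=(x,F(x))$ with $x=2s-1$, and the commands are the last $m$ payload coordinates. An action *succeeds* if its commands are within $\ell_1$ distance $m/2$ of $F(x')$ for some plan $x'$. A pipeline succeeds if any action it produces does.

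**Theorem (Co-Sampling Separation; informal).** *Assume one-way functions exist and take $\theta=1/n$. Suppose each pipeline's first stage has polynomial size and bounded velocity, nearly matches a simple reference loss, and is sampled with inverse-polynomial noise or is $O(\log n)$-Lipschitz. For a large enough polynomial $K$ and small enough inverse-polynomial errors, the success probabilities are as follows.*

| Data | Requirement on DAP's networks | DAP | Sequential pipelines |
|---|---|---|---|
| $P_F$ | Accurate where queried; any $\eta\in[0,1]$ | $1-o(1)$ | $o(1)$ |
| $P^{\rm aux}_\Gamma$ | Small excess loss; rounded conditioning; $\eta\ge1/\mathrm{poly}(n)$ | $1-o(1)$ | $o(1)$ |

Appendix A gives the formal statement and all proofs. The guarantees for DAP use no cryptographic assumption.

**Why Two Flows Help.** A loop that takes its seed from one flow's noise creates a problem. That network later sees a conditioning input correlated with its own noise, which never happens in training. In Section 3.3, each flow contributes a string of bits and the seed is their exclusive-or. Each network sees only its own flow, so to each of them the seed is independent of the noise. This is why training loss is enough.

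## 5 Discussion

Exchanging extrapolated endpoints can achieve what exchanging finished samples cannot, even when both use the same conditional models. The mechanism differs from the contraction studied in [1]. Here the loop amplifies a small random signal into one of exponentially many plans and then keeps that plan.

**Limitations.** The tasks are constructed, and the theorem does not show that this mechanism explains the experiments in [1]. The first guarantee needs accuracy at atypical inputs, and the second needs data designed for DAP. Neither provides a training algorithm. The lower bound needs many flow steps and uses exact refinement kernels. It does not cover gradient guidance, autoregression or coordinate-dependent noise schedules. In particular, a model built to generate the plan first solves $P_F$.

## References

[1] D. Lee et al. Learning robust visuomotor policies via dynamics alignment. arXiv:2510.27114.

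[2] Y. Yu. On the capability separation between world-model policy learning and imitated world-action models. arXiv:2608.22197.

[3] D. Heckerman et al. Dependency networks for inference, collaborative filtering, and data visualization. JMLR, 2000.

[4] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.

[5] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[6] M. J. Song. Cryptographic hardness of score estimation. NeurIPS, 2024.

[7] Z. Zhang et al. Self-conditioning enables deep sequential reasoning in flow matching. arXiv:2610.19628.

[8] E. Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.

[9] M. Blum. Coin flipping by telephone. CRYPTO, 1981.

[10] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

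[11] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[12] A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: from probing attacks to noisy leakage. EUROCRYPT, 2014.

[13] N. Moran, D. Schmidt, Y. Zhong, P. Coady. Noisier2Noise: learning to denoise from unpaired noisy data. CVPR, 2020.

[14] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

## Appendix A. Theoretical Analysis

### A.1 Preliminaries and Notation

We take $n$ sufficiently large. The constants $C,c>0$ may change between lines, and in the lower bound they may depend on the constant $M$ below. *Efficient* means computable to exponential precision by circuits of size $\mathrm{poly}(n)$. Rounding reals and Gaussians to polynomially many bits has a negligible effect on the distinguishers below. We write $\mathrm{negl}(n)$ for $n^{-\omega(1)}$.

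Put $r_k=\tau_k/(1-\tau_k)$, $\tilde W_k=W_k/(1-\tau_k)$ and $\omega_k=r_{k+1}-\gamma r_k\ge0$. For $k\le K-2$, (1) reads
$$\tilde W_{k+1}=\gamma\tilde W_k+\omega_kD_k+\sqrt{\eta h}\,\xi_k.\tag{5}$$
Define the flow's *noise sequence* by $E_0=W_0$ and $E_{k+1}=\gamma E_k+\sqrt{\eta h}\,\xi_k$. Each $E_k$ is standard Gaussian, and for $k<K$,
$$\tilde W_k=E_k+\sum_{j<k}\gamma^{k-1-j}\omega_jD_j,\qquad\sum_{j<k}\gamma^{k-1-j}\omega_j=r_k.\tag{6}$$

### A.2 Assumptions and Definitions

These assumptions are used only for the lower bound.

**Assumption 1 (One-Way Functions).** There are one-way functions secure against polynomial-size circuits.

Let $n=\ell^2+1$ and $m=n^5$. By [11], there is then a polynomial-time $G:\{\pm1\}^\ell\to\{\pm1\}^m$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits. Split $x$ into one bit $x_0$ and $\ell$ blocks of length $\ell$. Let $\operatorname{par}(x)$ list the products of the blocks. The *hard expert* is
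$$F(x)=x_0\,G(\operatorname{par}(x)),\tag{7}$$
which has mean zero.

Let $P$ be either data law for this expert. The *reference law* $P^0$ is generated in the same way, with a fresh uniform string in place of $F(x)$. It has the same mean as $P$. For $P_F$ it is the law of the random demonstrations.

Let $w\in\{a,o,(a,o)\}$ be the variable sampled by the first stage, and let $v^0$ be its exact field under $P^0$. This field is efficient, because $P^0$ is a mixture of boundedly many laws, each a product over groups of boundedly many coordinates.

**Assumption 2 (Trained First Stage).** The number of steps $K$ is at most polynomial in $n$. The first-stage field $v$ is efficient and satisfies $\|v_k\|\le M\sqrt m$ for a constant $M$. With $k_*=\lfloor\tau_*K\rfloor$, its losses under $P$ satisfy
$$\sum_{k<k_*}h\big(\mathcal L_k(v)-\mathcal L_k(v^0)\big)\le\varepsilon .$$
Here $\varepsilon\ge0$, and $\tau_*<1$ is a constant that depends only on $M$.

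**Assumption 3 (Stable Sampling).** Either $\eta>0$ and $J=1/\eta$, or $v_k$ is $L$-Lipschitz for all $k<k_*$ and $J=e^{4L}$. In both cases $J\le\mathrm{poly}(n)$.

*Remark.* Boundedness and Lipschitz continuity are also assumed in [1]. The loss condition holds for any field that is nearly optimal among efficient fields on these steps. For $M\ge3$, projecting $v^0$ onto the ball of radius $M\sqrt m$ satisfies Assumption 2 with exponentially small $\varepsilon$.

### A.3 Main Theorem

**Theorem A.1 (Co-Sampling Separation).**

**(i) Pointwise accuracy.** *Take any $F$ as in Section 3.2, any $\eta\in[0,1]$, and $m^4\le K\le e^{m/50}$. Suppose every endpoint DAP evaluates on $P_F$ is within $K^{-3}$, in $\ell_\infty$, of the value specified in Sections 3.1 and 3.2. Then the output can be coupled with an expert pair $(a^*,o^*)$, whose plan is uniform, so that*
$$\|(\hat a_K,\hat o_K)-(a^*,o^*)\|_\infty\le\frac{C\log K}K$$
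*with probability at least $1-CnK^{-1/3}$.*

**(ii) Training loss.** *Take any $\Gamma$ as in Section 3.3, any $\eta\in(0,1]$, and $K\ge d^8/\eta$. Let the two networks be arbitrary measurable maps that round their conditioning input to integers. Suppose each has excess loss at most $\theta K^{-11}$ on $P^{\rm aux}_\Gamma$, averaged over the $K$ steps. Suppose the same bound holds for the mean squared error of the initial endpoints. Then the output can be coupled with a uniform seed $s$ so that*
$$\|\hat a_K-T(\Gamma(s))\|\le K^{-4},\qquad\|\hat o_K-T(\Gamma(s))\|\le K^{-4}$$
*with probability at least $1-C/n$.*

**(iii) Sequential pipelines.** *Under Assumptions 1–3, for the expert (7), every sequential pipeline on $P_F$ succeeds with probability at most*
$$\delta:=C\sqrt{J\big(\varepsilon+n^C/K\big)}+\mathrm{negl}(n).$$
*On $P^{\rm aux}_\Gamma$ it succeeds with probability at most $\delta+\theta/2$. On both laws, DAP's exact conditional flows are efficient.*

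*Proof.* Part (i) is proved in Section A.4 and part (ii) in Section A.5. Part (iii) combines Propositions A.7 and A.8. Efficiency follows from Sections 3.2 and 3.3. ∎

### A.4 DAP Convergence under Pointwise Accuracy

Write $A_k=(X_k,U_k)$, $\hat a_k=(\hat x_k,\hat u_k)$ and $\hat o_k=(\hat z_k,\hat y_k)$. Let $Y_k$ be the command block of $O_k$. The policy's logits at step $k$ are $\lambda_k=4\hat y_k+r_k\tilde U_k$. Set
$$x=\operatorname{sgn}X_0,\qquad\varphi=F(x),\qquad B=\log K.$$
The plan $x$ is uniform and independent of all noise in the command blocks. In this section, $O(\cdot)$ for vectors refers to $\ell_\infty$.

Let $\mathcal G$ be the event that $|X_{0,i}|\ge K^{-1/3}$ for every $i$, and that all entries of the initial states and the first seven injected noise vectors of each flow are at most $B$ in absolute value. Then $\Pr(\mathcal G)\ge1-CnK^{-1/3}$.

**Lemma A.2 (Early Commitment).** *On $\mathcal G$, the policy reads the plan $x$ at every step $k\ge3$, and $\hat x_k,\hat z_k=x+O(h^3)$ for $k\ge5$. Moreover, $\|\hat u_k-\varphi\|_\infty\le2h^3$ for $k=6,7$.*

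*Proof.* Policy endpoints have entries bounded by $2$. For $k\le6$, (6) therefore gives $\tilde A_k=A_0+O(B\sqrt h)$. For these $k$ we have $g_k=O(h)$, so (1) and (3) give $Y_k=O(B)$. Hence
$$\hat y_{k+1}=\hat u_k+O(hB),\qquad\lambda_k=4\hat y_k+O(hB)\qquad(k\le6).\tag{8}$$

*The plan.* At every step, $\|\hat z_{k+1}-\hat x_k\|_\infty\le h^3$. The data have mean zero and $r_0=0$, so $\hat z_0,\hat x_0,\hat x_1$ have entries at most $h^3$ in absolute value. Thus $\hat z_0,\hat z_1,\hat z_2$ are blank.

For $k=1,2$ we have $x_i\tilde X_{k,i}\ge K^{-1/3}/2$, and so
$$x_i\hat x_{k+1,i}\ge\tanh(h^{4/3}/2)-h^3\ge h^{4/3}/4.$$
Therefore $\hat z_3$ and $\hat z_4$ are not blank, and both have sign $x$. Once the policy reads $x$ at step $k$, it returns $x$ up to $h^3$ and reads $x$ again at step $k+2$. Induction proves the claims about the plan.

*The commands.* The first three steps are blank, so (8) shows that $\hat u_0,\dots,\hat u_3$ and $\hat y_0,\dots,\hat y_4$ are $O(hB)$. At steps $k=3,4$ the odds are
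$$Q=\frac\theta{1-\theta}e^{O(mhB)}\le1.$$
By (4), $\varphi_i\hat u_{k+1,i}\ge1/2-O(hB)$. By (8), $\varphi_i\lambda_{k,i}\ge1$ at steps $k=5,6$. At those steps,
$$Q\le\big((1+e^{-2})/2\big)^m\le0.9^m\le h^5.$$
The command estimate is then within $2Q+h^3\le2h^3$ of $\varphi$. ∎

**Proof of Theorem A.1(i).** We compare DAP with a run that has the same noise, no errors, and command estimate $\varphi$ at all times. Stars denote that run.

*The comparison run.* By (6), $\tilde U_k^*=E_k^u+r_k\varphi$, where $E^u$ is the command block of the action noise sequence. Substituting (3) into (1) gives
$$Y_{k+1}=b_kY_k+(\tau_{k+1}-b_k\tau_k)\hat u_k+(1-\tau_{k+1})\sqrt{\eta h}\,\xi_k+O(h^3),\tag{9}$$
where
$$b_k=\frac{\tau_k\tau_{k+1}/4+\gamma(1-\tau_k)(1-\tau_{k+1})}{S_k}=1+O(h).$$
The starred recursion has $\varphi$ in place of $\hat u_k$ and no error term. Given $x$, the vector $Y_k^*$ is Gaussian with mean $\tau_k\varphi$ and covariance $s_kI$. Here $s_0=S_0$ and $s_{k+1}=b_k^2s_k+(1-\tau_{k+1})^2\eta h$.

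Lagrange's identity gives
$$S_{k+1}-b_k^2S_k-(1-\tau_{k+1})^2\eta h=\frac{\big(\tau_{k+1}(1-\tau_k)-\gamma\tau_k(1-\tau_{k+1})\big)^2}{4S_k}\in[0,Ch^2].$$
Products of the $b_k$ are bounded, so $0\le S_k-s_k\le Ch$. In particular, each entry of $\hat y^*_{k+1}$ has variance $g_k^2s_k\le1/4$.

It follows that, given $x$ and for $1\le k<K$, the variables $\varphi_i\lambda^*_{k,i}$ are independent Gaussians with mean $\alpha_k=4+r_k^2$ and variance at most $\alpha_k$.

*The odds stay small.* Define
$$Q_k^*=\prod_{i=1}^m\frac{1+\exp\big(-2(\varphi_i\lambda^*_{k,i}-\alpha_k/8)\big)}2 .$$
Using $\sqrt{1+t^2}\le1+t$ for $t\ge0$,
$$\mathbb E\sqrt{Q_k^*}\le\Big(\frac{1+e^{-3\alpha_k/8}}{\sqrt2}\Big)^m\le0.87^m.$$
By Markov's inequality, $Q_k^*\le0.9^m\le h^5$ for all these $k$, except with probability $K\cdot0.92^m\le K^{-3}$. We work on this event and on $\mathcal G$.

*Induction.* We claim that $\|\hat u_j-\varphi\|_\infty\le2h^3$ for all $j\ge6$. Lemma A.2 covers $j=6,7$. Suppose the claim holds up to some $k$ with $7\le k<K$. The first six estimates are within $3$ of $\varphi$, so (6) and (9) give
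$$\|\tilde U_k-\tilde U_k^*\|_\infty\le Ch+2h^3r_k,\qquad\|Y_j-Y_j^*\|_\infty\le Ch\quad(j\le k+1).$$
By (3), $\hat y_k=\hat y_k^*+O(h)$. Therefore
$$\|\lambda_k-\lambda_k^*\|_\infty\le Ch(1+r_k)+2h^3r_k^2\le\alpha_k/8.$$
So $Q\le Q_k^*\le h^5$ at step $k$, which proves the claim for $k+1$.

*The output.* We now have $\hat a_K=(x,\varphi)+O(h^3)$, $\hat z_K=x+O(h^3)$ and $\hat y_K=Y_K=Y_K^*+O(h)$. The vector $\xi^*=(Y_K^*-\varphi)/\sqrt{s_K}$ is standard Gaussian and independent of $x$. Also $\sqrt{s_K}=1/2+O(h)$.

Take $a^*=(x,\varphi)$ and $o^*=(x,\varphi+\xi^*/2)$. The bound follows because $\|\xi^*\|_\infty\le B$ except with probability $C/K$. ∎

### A.5 DAP Convergence under Small Training Loss

We build an ideal process whose network inputs resemble training inputs, and then couple DAP to it.

Let $E^a,E^o$ be independent noise sequences. Let $e^a,e^o\in\{0,1\}^n$ mark the positive entries in the amplifier blocks of $E_1^a$ and $E_1^o$. Put
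$$s^*=e^a\oplus e^o,\qquad T^*=T(\Gamma(s^*)).$$
For each flow, the *ideal state* is $\tilde W_k=E_k$ when $k\le4$, and $\tilde W_k=E_k+r_kT^*$ when $5\le k<K$. The *intended* rounded estimates are:

| $k$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $\hat a_k$ | $H_0(0)$ | $H_1(0)$ | $H_2(e^a)$ | $H_3(s^*)$ | $T^*$ |
| $\hat o_k$ | $H_0(0)$ | $H_1(0)$ | $H_2(e^o)$ | $H_3(s^*)$ | $T^*$ |

An *ideal call* evaluates a network at its ideal state and at the other flow's intended estimate. We also count the two initial calls as ideal calls.

**Lemma A.3 (Ideal Calls Are Accurate).** *Except with probability $C/n$, every ideal call returns an endpoint within $h^4$ of the exact one.*

*Proof.* By symmetry, consider the policy. Each of $e^o$ and $s^*$ is uniform and independent of the whole sequence $E^a$. So at every step, the conditioning input is independent of $E^a$. Its law is that of $o$ on one part of the data: either the hubs of one stage, of mass $\theta/16$, or the expert demonstrations, of mass $1-\theta$.

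On that part of the data, the normalized training state is $\xi+r_ka$. For $k\ge5$, the ideal call therefore has exactly the training law on the expert part. For $k\le4$, it lacks only the shift $r_ka$. Since $\|a\|\le CR\sqrt d$, this changes the law by at most $ChR\sqrt d$ in total variation. The initial calls have exactly their training law.

Excess loss equals mean squared velocity error. So under the training law, the mean squared endpoint error at any one step is at most $\theta K^{-10}$. By Markov's inequality, the error exceeds $h^4$ with training probability at most $\theta K^{-2}$. Multiply by $16/\theta$ and sum over the $2K+2$ calls. The failure probability is at most $C/K+ChR\sqrt d\le C/n$. ∎

**Lemma A.4 (Rounding Is as Intended).** *Except with probability $C/n$, the exact endpoint of every ideal call rounds to the intended estimate, and still does after any perturbation of norm at most $h^4$.*

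*Proof.* The mean of the data has entries at most $3\theta/2\le0.15$ in absolute value, so it rounds to $H_0(0)=0$. At step $0$ the exact endpoint is $H_1(0)$. At steps $k\ge4$ it is $T^*$.

For steps $1,2,3$, let $\rho_{k,i}$ and $\zeta_{k,i}$ be the amplifier and seed entries of $E_k$. Except with probability $C/n$, both flows satisfy the following conditions.

- All entries of $E_1,E_2,E_3$ are at most $\log K$ in absolute value.
- $\|E_2-E_1\|_\infty\le C\sqrt h\log K\le1/(4R)$.
- $2R|\rho_{1,i}|\ge|\zeta_{1,i}|+3$ for every $i$.

The first two follow from Gaussian tails. The last fails with probability at most $C/R$ for each $i$.

At steps $k=1,2$, the posterior log-odds of $e_i=1$ equal
$$r_k\big(2R\rho_{k,i}\pm(\zeta_{k,i}-r_k/2)\big),$$
where the sign $\pm$ depends on the conditioning seed $s$. This quantity has the sign of $\rho_{1,i}$, and its magnitude lies between $h$ and $ChR\log K$. The seed estimate therefore rounds, with margin at least $h/5$, to $s\oplus e^a$ in the action flow and to $s\oplus e^o$ in the future flow. The amplifier estimate has entries at most $ChR^2\log K<1/4$ in absolute value.

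At steps $1,2,3$, the trace estimate has entries at most $Cnh\log K<1/4$ in absolute value. All remaining blocks are determined by the conditioning input. This gives the table. ∎

**Proof of Theorem A.1(ii).** DAP's estimates are deterministic functions of the flow states so far. Evaluate these functions along the ideal states. On the events of Lemmas A.3 and A.4, induction shows that every call is an ideal call. In particular, both outputs are within $h^4$ of $T^*$.

By (5), DAP and the ideal process both have Gaussian transitions with covariance $\eta hI$. They also have the same initial law. DAP adds $\omega_kD_k$ to $\gamma\tilde W_k$. The ideal process adds $0$ for $k\le3$, $r_5T^*$ for $k=4$, and $\omega_kT^*$ for $k\ge5$. Here $T^*$ is determined by the states at step $1$.

On the same events, the two transition means differ by at most $ChR\sqrt d$ for $k\le4$. For $5\le k\le K-2$, they differ by at most $2\omega_kh^4\le2h^3$. Couple the transitions maximally, one step at a time. The processes separate with probability at most
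$$\frac Cn+\frac{ChR\sqrt d+2Kh^3}{\sqrt{\eta h}}\le\frac Cn+CR\sqrt{\frac d{\eta K}}\le\frac Cn.$$
Since $s^*$ is uniform, the claim follows. ∎

### A.6 The First Stage

We show that a trained first stage samples approximately from $P^0$. The next lemma uses the reduction from noise to erasures in [12].

**Lemma A.5 (Noise Hides the Expert).** *For every constant $\nu>0$, the laws $P*\mathcal N(0,\nu^2I)$ and $P^0*\mathcal N(0,\nu^2I)$ are computationally indistinguishable.*

*Proof.* Condition on the type of the demonstration. For an auxiliary pair, also condition on its stage, its order and $\chi$. Types that do not involve $F(x)$ have the same law under $P$ and $P^0$.

In every other type, the command blocks can be simulated from $F(x)$. Outside those blocks, each bit $x_i$ affects only its own group of at most three coordinates. After adding noise, that group has one of two Gaussian laws whose means are at bounded distance. The two laws share a common component of some mass $p=p(\nu)>0$.

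We may therefore generate these groups by erasing each $x_i$ independently with probability $p$, and drawing from the common component when it is erased. Except with probability $\ell(1-p)^\ell$, every block contains an erasure. In that case $\operatorname{par}(x)$ is uniform, given $x_0$ and all the groups.

So the input of $G$ can be replaced by an independent seed at negligible statistical cost. Its output can then be replaced by a uniform string, by the security of $G$. Multiplication by $x_0$ leaves that string uniform and independent of the rest. ∎

Let $w^0$ have the law of $w$ under $P^0$, and let $p^0_\tau$ be the law of $\tau w^0+(1-\tau)\xi$.

**Lemma A.6 (Training Selects the Reference Field).** *Under Assumptions 1 and 2,*
$$\Delta^2:=\sum_{k<k_*}h\,\mathbb E_{p^0_{\tau_k}}\|v_k-v_k^0\|^2\le\varepsilon+\mathrm{negl}(n).$$

*Proof.* Under $P^0$, the difference $\mathcal L_k(v)-\mathcal L_k(v^0)$ equals $\mathbb E\|v_k-v^0_k\|^2$. It suffices to show that this difference changes negligibly when $P^0$ is replaced by $P$.

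For $k=0$ it depends only on the mean of $w$, which is the same under both laws. For $\tau=\tau_k>0$ we have $w-\xi=(W-\xi)/\tau$, so the difference is
$$\mathbb E\Big[\|v_k(W)\|^2-\|v_k^0(W)\|^2-\tfrac2\tau\big\langle v_k(W)-v_k^0(W),\,W-\xi\big\rangle\Big].$$

As in [13], split the noise as $\xi=(\xi'+\xi'')/\sqrt2$ with independent standard Gaussians. Since $\mathbb E[\sqrt2\,\xi''\mid w,\xi]=\xi$, we may replace $W-\xi$ by $W-\sqrt2\,\xi''$. Moreover,
$$W=\tau(w+\nu_k\xi')+\frac{1-\tau}{\sqrt2}\,\xi'',\qquad\nu_k=\frac{1-\tau}{\sqrt2\,\tau}\ge\frac{1-\tau_*}{\sqrt2}.$$
The integrand is now an efficient function of $w+\nu_k\xi'$ and independent noise.

It is bounded by $\mathrm{poly}(n)(1+\|W\|^2+\|\xi''\|^2)$, so it can be truncated at a polynomial level with negligible error. A non-negligible change in its mean would then contradict Lemma A.5. The bound is uniform in $k$, because a circuit family can use the worst $k$ for each $n$. ∎

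**Proposition A.7 (The First Stage Follows the Reference Law).** *Under Assumptions 1–3, with $\tau_*$ close enough to $1$, the first-stage output can be coupled with $w^0$ so that their command blocks are within Euclidean distance $\sqrt m/100$, except with probability $\delta$.*

*Proof.* We may assume $K\ge n$, since otherwise the bound is trivial. Rewrite (1) as
$$W_{k+1}=W_k+h\mu_k(W_k)+\sigma_k\sqrt h\,\xi_k,\qquad\mu_k(y)=(1+\kappa_k\tau_k)v_k(y)-\kappa_ky,\tag{10}$$
where $\sigma_k=(1-\tau_{k+1})\sqrt\eta$ and $\kappa_k=(1-\tau_{k+1})(1-\gamma)/h\in[0,1]$.

*Before step $k_*$.* Start $\bar W$ from a standard Gaussian. On $[\tau_k,\tau_{k+1}]$, let it solve
$$d\bar W=\bar\mu(\bar W,\tau)\,d\tau+\sigma_k\,dB_\tau,\qquad\bar\mu=v^0+\tfrac12\sigma_k^2\nabla\log p^0_\tau,$$
where $B_\tau$ is a Brownian motion. By the Fokker–Planck equation, $\bar W_\tau\sim p^0_\tau$. Since $\nabla\log p^0_\tau(y)=(\tau v^0-y)/(1-\tau)$, we have
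$$\bar\mu=(1+\bar\kappa\tau)v^0-\bar\kappa y,\qquad\bar\kappa=\frac{\sigma_k^2}{2(1-\tau)}=\kappa_k+O(h).$$

The law of $w^0$ is a finite mixture of Gaussians with a common, possibly singular, covariance and polynomially bounded means. For $\tau\le\tau_*$, its field is a linear map plus a softmax average of polynomially bounded vectors, with logits affine in $y$. Differentiation gives
$$\|\nabla v^0\|\le n^C,\qquad\|v^0\|+\|\partial_\tau v^0\|\le n^C(1+\|y\|).$$
Consequently $\mathbb E\|\bar W_\tau-\bar W_{\tau_k}\|^2\le n^Ch$ on each step, and
$$\mathcal E:=\sum_{k<k_*}\int_{\tau_k}^{\tau_{k+1}}\mathbb E\|\bar\mu(\bar W_\tau,\tau)-\mu_k(\bar W_{\tau_k})\|^2\,d\tau\le8\Delta^2+n^Ch.$$

Suppose $\eta>0$. Both drifts have at most linear growth, so Girsanov's theorem applies, as in [14]. It bounds the relative entropy of $\bar W_{\tau_{k_*}}$ with respect to $W_{k_*}$ by $\mathcal E/(2\eta(1-\tau_*)^2)$. By Pinsker's inequality, the two can be coupled to agree except with probability $C\sqrt{\mathcal E/\eta}$.

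Suppose instead that $v_k$ is $L$-Lipschitz. Then $\mu_k$ is $(2L+1)$-Lipschitz. Drive both processes with the same noise. The discrete Gronwall inequality gives $\mathbb E\|W_{k_*}-\bar W_{\tau_{k_*}}\|\le e^{2L+1}\sqrt{\mathcal E}$.

Put $\beta=1-\tau_{k_*}\le2(1-\tau_*)$. In either case there is a coupling under which
$$\|W_{k_*}-(1-\beta)w^0-\beta\xi\|\le1$$
except with probability $C\sqrt{J\mathcal E}$.

*After step $k_*$.* Unrolling (10) writes $W_K$ as a sum of three terms:

- $W_{k_*}$ times a scalar in $[1-\beta,1]$;
- a drift term of norm at most $2\beta M\sqrt m$;
- a centered isotropic Gaussian with variance at most $\beta$ in each coordinate.

There are at most $2m$ command coordinates. On them, $w^0$ and $\xi$ have norm $O(\sqrt m)$ except with probability $e^{-cm}$. So, up to a further exception of this size, the command blocks of $W_K$ and $w^0$ are within
$$1+C_0(\beta M+\sqrt\beta)\sqrt m,$$
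where $C_0$ is an absolute constant. Choose $\tau_*$ so that this is at most $\sqrt m/100$, and apply Lemma A.6. ∎

### A.7 Fixed Conditioning and Refinement

**Proposition A.8 (Finished Samples Are Not Repaired).** *Suppose the first stage satisfies the conclusion of Proposition A.7. Then a pipeline with at most $2^n$ conditional draws succeeds with probability at most $\delta+e^{-cm}$ on $P_F$, and at most $\delta+\theta/2+e^{-cm}$ on $P_\Gamma^{\rm aux}$.*

*Proof.* Work on the event that the command blocks are within $\sqrt m/100$ of those of $w^0$. Their $\ell_1$ distance is then at most $m/100$.

*The law $P_F$.* Consider the chain on commands that always treats the action as random. It alternates two updates: $y=u+\xi/2$, and independent signs $u_i$ with means $\tanh(4y_i)$. Run one copy $(u,y)$ from the first-stage output and another copy $(u^0,y^0)$ from $w^0$. Give the copies the same Gaussian noise and the same uniform variables for drawing signs.

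The second copy is stationary, with $u^0$ uniform. Write $t_-=\max(-t,0)$. For a fixed $\varphi\in\{\pm1\}^m$, the variables $(\varphi_iy_i^0)_-$ are independent and sub-Gaussian, with mean at least $1/2$. Take a union bound over all times and over the at most $2^n$ values $\varphi$ of $F$. Since $m=n^5$, except with probability $e^{-cm}$ we have throughout
$$\|u^0-\varphi\|_1\ge0.9m,\qquad\sum_i(\varphi_iy_i^0)_-\ge0.45m.$$

A dynamics draw preserves the difference between the copies. At the first policy draw, coordinate $i$ differs with probability at most $2|y_i-y_i^0|$. By Hoeffding's inequality, at most $0.03m$ coordinates differ, except with probability $e^{-cm}$. Coordinates that agree continue to agree.

The copies thus stay within $\ell_1$ distance $0.06m$. At all times and for all $\varphi$ in the range of $F$,
$$\|u-\varphi\|_1\ge0.84m,\qquad\sum_i(\varphi_iy_i)_-\ge0.39m.\tag{11}$$

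The true policy is a mixture of this random-action draw and the expert's commands. At a blank plan it uses only the former. At any other plan, (11) shows that the odds of the former are at least
$$\theta\,2^{-m}\exp(8\cdot0.39m)\ge e^m.$$
So the pipeline follows the first copy, except with probability $2^ne^{-m}$. By (11), none of its actions succeeds.

*The law $P^{\rm aux}_\Gamma$.* With probability $1-\theta/2$, the reference pair consists of terminals with uniform commands $u^0$. Except with probability $e^{-cm}$, these are at $\ell_1$ distance at least $0.9m$ from every value of $F$.

Rounding at most doubles each coordinate's distance to $u^0$. The rounded first-stage commands are therefore within $0.02m$ of $u^0$. They are neither zero nor a value of $F$, so the rounded vector is neither a hub nor a leaf. Every later draw copies it, and no action succeeds. ∎
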